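# The Continuous Denoising Autoencoder Is Nearly Bayes Optimal for Every Task at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of an infinitely deep denoising autoencoder is studied. The continuous denoising autoencoder, also known as the probability flow ODE, restores the distribution of data corrupted by Gaussian noise. We prove that it also restores individual data points almost optimally, for every distribution in every dimension. Its mean squared error is at most twice the Bayes risk, and the constant is sharp. Moreover, the same deterministic map serves all classification and least-squares tasks simultaneously. For $0<\delta\le1$, its risk at noise variance $t$ is at most $6+\log(1/\delta)$ times the Bayes risk at variance $(1+\delta)t$, and the logarithm is of optimal order. Neither the ordinary denoising autoencoder nor the optimal transport map has this property. Already in the plane, optimal transport can misclassify exponentially more often.

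## 1 Introduction

A denoising autoencoder (DAE) is trained without labels, in the hope that what it learns will serve tasks specified later [Vincent et al., 2008]. Sonoda and Murata [2016] proposed a model of an infinitely deep DAE, the *continuous DAE*, which moves each point along the score of the current distribution. They showed that the distribution then solves the backward heat equation. In particular, a continuous DAE trained on corrupted data $Y=X+\sqrt t\,Z$ eventually produces an output $\hat X$ with the law of the clean data $X$.

Equality in law does not say that $\hat X$ resembles $X$. The flow is a highly nonlinear rearrangement, and it might carry a noisy image of one class to a clean image of another. Our question is whether the continuous DAE still denoises, and which properties of $X$ it recovers.

The answer is that it recovers essentially every property that can be recovered. There are two main results, neither of which places any assumption on the data.

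First, Theorem 3.1 states that
$$\mathbb E|X-\hat X|^2\le 2\,\inf_f\mathbb E|X-f(Y)|^2 .$$
The right-hand side is exactly the error of an independent sample from the posterior. Thus the deterministic flow is never worse than the reverse diffusion in mean squared error.

Second, Theorem 4.1 states that for every square-integrable feature map $h$ and every $0<\delta\le1$,
$$\mathbb E|h(X)-h(\hat X)|^2\le\Big(6+\log\frac1\delta\Big)\inf_f\mathbb E\big|h(X)-f\big(X+\sqrt{(1+\delta)t}\,Z\big)\big|^2 .$$
The competitor $f$ is designed for $h$, whereas $\hat X$ is computed without knowledge of $h$. The order $\log(1/\delta)$ cannot be improved (Theorem 4.5).

These guarantees are specific to the flow. The ordinary DAE violates the second inequality, and so does the optimal transport map, although it too restores the law of $X$ exactly (Section 5).

### 1.1 Related Work

Alain and Bengio [2014] identified the optimal shallow DAE, which is Tweedie's formula [Robbins, 1956]. The flow of Sonoda and Murata [2016] appears in analysis as the heat flow map [Otto and Villani, 2000, Kim and Milman, 2012], and in generative modeling as the probability flow ODE [Song et al., 2021]. Wan et al. [2024] study how its orbits approach clusters and manifolds. It is numerically close to optimal transport [Khrulkov et al., 2023], but differs from it in general [Tanana, 2021, Lavenant and Santambrogio, 2022].

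Estimators with the same law as the signal are the subject of the perception–distortion tradeoff [Blau and Michaeli, 2018]. Posterior sampling is such an estimator. It loses a factor of two, as in the bound of Cover and Hart [1967], and it uses fresh randomness. Freirich et al. [2021] characterized the best such estimator for the Euclidean loss.

The closest earlier work is Theis et al. [2022], who used the probability flow as the decoder of a lossy code. They showed that it halves the error of posterior sampling in the small-noise limit for smooth densities, and that it is optimal for rotations of product distributions. A recent Gaussian calculation appears in Kimishima and Zhou [2026]. We know of no earlier comparison with the Bayes risk for arbitrary data and noise level, or for arbitrary tasks.

Several ingredients are borrowed. The Jacobian bound in Lemma 2.1 is standard for heat flow maps [Mikulincer and Shenfeld, 2023]. Writing the velocity as a conditional expectation and applying Jensen's inequality is the basic device of rectified flow [Liu et al., 2023]. The last step of Lemma 4.2 imitates the classical growth estimate for the Dirichlet space, and Appendix C uses Le Cam's idea of local asymptotic normality.

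## 2 Preliminaries

Throughout, $\mu$ is an arbitrary Borel probability measure on $\mathbb R^m$. Let $X\sim\mu$ and $Z\sim\mathcal N(0,I)$ be independent, and put
$$Y_s:=X+\sqrt s\,Z .$$
For $s>0$, the density $p_s$ of $Y_s$ is smooth and positive, and $\partial_sp_s=\frac12\Delta p_s$. We write $|\cdot|$ for Euclidean or Hilbert norms and $\|\cdot\|$ for the $L^2$ norm of a random variable.

### 2.1 Ordinary Denoising Autoencoder

The ordinary DAE is the posterior mean
$$\Phi_s(y):=\mathbb E[X\mid Y_s=y]=y+s\nabla\log p_s(y).$$
Differentiation under the integral sign gives
$$\nabla\Phi_s(y)=s^{-1}\operatorname{Cov}(X\mid Y_s=y)\succeq0. \tag{1}$$

### 2.2 Continuous Denoising Autoencoder

The continuous DAE trained for $p_t$ has velocity $\nabla\log p_{t-2\tau}$ at depth $\tau<t/2$. We index its layers by the remaining variance $s=t-2\tau$. Its dynamics is then
$$\frac{dx}{ds}=v_s(x),\qquad v_s(y):=-\tfrac12\nabla\log p_s(y)=\frac{\mathbb E[Z\mid Y_s=y]}{2\sqrt s}. \tag{2}$$
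Let $\varphi_{t\to s}$ be the solution operator, and let $\xi_s:=\varphi_{t\to s}(Y_t)$ be the orbit of the corrupted input. The following facts are proved in Appendix A.

**Lemma 2.1.** *For $s,t>0$, the map $\varphi_{t\to s}$ is a diffeomorphism that pushes $p_t$ forward to $p_s$. Moreover:*

*(i) The limit $\xi_0:=\lim_{s\downarrow0}\xi_s$ exists almost surely and has law $\mu$, and $\|\xi_s-\xi_0\|\le\sqrt{ms}$.*

*(ii) For $s\le t$, the operator norm of $\nabla\varphi_{s\to t}$ is at most $\sqrt{t/s}$.*

*(iii) Let $F(s,y)$ be smooth with bounded first derivatives, and put $\mathcal DF:=\partial_sF+v_s\cdot\nabla F$. Then*
$$\frac d{ds}F(s,\xi_s)=\mathcal DF(s,\xi_s),\qquad \mathcal DF(s,Y_s)=\mathbb E\Big[\frac d{ds}F(s,Y_s)\,\Big|\,Y_s\Big].$$

We call $\hat X_t:=\xi_0$ the *output* of the continuous DAE. It is a deterministic function of $Y_t$.

### 2.3 Tasks and Risks

A *task* is a map $h\in L^2(\mu;\mathcal H)$, where $\mathcal H$ is a separable real Hilbert space. The risk of the continuous DAE and the Bayes risk are
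$$R_h(t):=\mathbb E|h(X)-h(\hat X_t)|^2,\qquad M_h(t):=\inf_f\mathbb E|h(X)-f(Y_t)|^2 .$$
Since $\hat X_t\sim\mu$, only the values of $h$ on clean data matter. We have $M_h\le R_h$, and $M_h$ is nondecreasing in $t$. If $X'$ is drawn independently from the posterior given $Y_t$, then $\mathbb E|h(X)-h(X')|^2=2M_h(t)$.

For $h=\mathrm{Id}$ we omit the subscript. In this case both risks are finite without a moment assumption, and (1) gives
$$M(t)=t\,\mathbb E\operatorname{tr}\nabla\Phi_t(Y_t). \tag{3}$$

## 3 Continuous Denoising Autoencoder at Most Doubles the Squared Error

We begin with the loss on which a DAE is trained. Here the risk of every layer has an exact expression.

**Theorem 3.1.** *For every $\mu$, every $t>0$ and every $0\le s\le t$,*
$$\mathbb E|X-\xi_s|^2=ms+\int_s^t\mathbb E\operatorname{tr}\big[\nabla\Phi_t(Y_t)\,\nabla\varphi_{r\to t}(\xi_r)\big]\,dr\;\le\; ms+2\big(1-\sqrt{s/t}\big)M(t). \tag{4}$$
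*In particular,*
$$M(t)\le R(t)\le2M(t),$$
*and the constant $2$ is the best possible in every dimension.*

**Proof.** For $0<r\le t$, consider the smooth vector field
$$G_r(y):=\Phi_t(\varphi_{r\to t}(y))-y .$$
It satisfies $G_r(\xi_r)=\Phi_t(Y_t)-\xi_r$, which is bounded in $L^2$ uniformly in $r$. By (1) and Lemma 2.1(ii),
$$\big|\operatorname{tr}[\nabla\Phi_t(Y_t)\nabla\varphi_{r\to t}(\xi_r)]\big|\le\sqrt{t/r}\;\operatorname{tr}\nabla\Phi_t(Y_t). \tag{5}$$
Also, $\|\nabla\log p_r(\xi_r)\|\le\sqrt{m/r}$ by (2). Hence $p_rG_r$ and its divergence are Lebesgue integrable, so the divergence has integral zero. This gives
$$\mathbb E[(G_r\cdot\nabla\log p_r)(\xi_r)]=m-\mathbb E\operatorname{tr}[\nabla\Phi_t(Y_t)\nabla\varphi_{r\to t}(\xi_r)]. \tag{6}$$

By (2), the random variable on the left equals $\frac d{dr}|\Phi_t(Y_t)-\xi_r|^2$. Since $\xi_r$ is a function of $Y_t$,
$$\mathbb E|X-\xi_r|^2=M(t)+\mathbb E|\Phi_t(Y_t)-\xi_r|^2,$$
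and this equals $mt$ at $r=t$. Integrating (6) from $s$ to $t$ gives the identity in (4). The bounds above are integrable at $r=0$, so Fubini's theorem applies and $s=0$ is allowed. The inequality follows from (3) and (5).

For sharpness, let $\mu=\mathcal N(0,I)$ and $\rho=(1+t)^{-1/2}$. Then $\hat X_t=\rho Y_t$, so $R(t)=2m(1-\rho)$ and $M(t)=m(1-\rho^2)$. The ratio $2/(1+\rho)$ tends to $2$ as $t\to\infty$. ∎

## 4 Continuous Denoising Autoencoder Is Nearly Optimal for Every Task

A Euclidean bound says little about a class label, which may be discontinuous or depend on a few coordinates. The following is our main theorem.

**Theorem 4.1.** *For every $\mu$, every task $h$, every $t>0$ and every $0<\delta\le1$,*
$$R_h(t)\le\Big(6+\log\frac1\delta\Big)\,M_h\big((1+\delta)t\big). \tag{7}$$
*In particular, $M_h(t)\le R_h(t)\le6M_h(2t)$.*

### 4.1 Approximate Conservation Laws

The reason for (7) is that a statistic which is stable under the noise becomes, after smoothing, almost constant along the flow.

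**Lemma 4.2.** *Let $0<t<T$, let $f:\mathbb R^m\to\mathbb R$ be bounded and Borel, and put $f_s(y):=\mathbb Ef(y+\sqrt{T-s}\,Z)$. Then*
$$\mathbb E\big|f_t(Y_t)-f_0(\hat X_t)\big|^2\le\tfrac23\operatorname{artanh}\big(\sqrt{t/T}\big)\;\mathbb E\operatorname{Var}\big(f(Y_T)\mid X\big).$$

**Proof.** For each $x$, expand $z\mapsto f(x+\sqrt T z)$ into its Hermite components $g_n(x,z)$ of degree $n\ge0$. The variables $g_n(X,Z)$ are orthogonal. With $c_n:=\|g_n(X,Z)\|^2$,
$$g_0=f_0,\qquad \sum_{n\ge1}c_n=\mathbb E\operatorname{Var}(f(Y_T)\mid X).$$
Write $s=Tr^2$ for $0\le r\le\rho:=\sqrt{t/T}$. Mehler's formula gives
$$f_s(Y_s)=\sum_{n\ge0}r^ng_n(X,Z). \tag{8}$$
Since $\rho<1$, this series can be differentiated term by term in $L^2$.

The function $(s,y)\mapsto f_s(y)$ is smooth with bounded derivatives on $[0,t]\times\mathbb R^m$. Conditional expectation is an $L^2$ contraction, and $\xi_s$ has the law of $Y_s$. Hence Lemma 2.1(iii) yields
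$$\Big\|\frac d{dr}f_s(\xi_s)\Big\|^2\le\Big\|\frac d{dr}f_s(Y_s)\Big\|^2=\sum_{n\ge1}n^2r^{2n-2}c_n .$$
As $s\downarrow0$, $f_s(\xi_s)\to f_0(\hat X_t)$ boundedly. By the Minkowski and Cauchy–Schwarz inequalities,
$$\|f_t(Y_t)-f_0(\hat X_t)\|^2\le\int_0^\rho\frac{dr}{1-r^2}\;\sum_{n\ge1}c_n\int_0^1n^2r^{2n-2}(1-r^2)\,dr .$$
The first integral is $\operatorname{artanh}\rho$. The second is $2n^2/(4n^2-1)\le2/3$. ∎

**Proof of Theorem 4.1.** Both risks are additive over the coordinates of $h$ in an orthonormal basis, so we may assume that $h$ is real valued. Put $T=(1+\delta)t$ and $a=\frac23\operatorname{artanh}\sqrt{t/T}$. For a bounded Borel estimator $f$, split its risk into bias and variance:
$$\mathbb E|h(X)-f(Y_T)|^2=b^2+\sigma^2,\qquad b:=\|h(X)-f_0(X)\|,\quad\sigma^2:=\sum_{n\ge1}c_n .$$
Now decompose
$$h(X)-h(\hat X_t)=\big[h(X)-f_t(Y_t)\big]+\big[f_t(Y_t)-f_0(\hat X_t)\big]+\big[f_0(\hat X_t)-h(\hat X_t)\big].$$
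By (8), the first bracket has norm at most $\sqrt{b^2+\sigma^2}$. By Lemma 4.2, the second has norm at most $\sqrt a\,\sigma$. The third has norm exactly $b$, because $\hat X_t\sim\mu$. Therefore
$$R_h(t)\le\big(1+\sqrt{1+a}\big)^2(b^2+\sigma^2)\le(4+2a)(b^2+\sigma^2).$$
Bounded functions are dense in $L^2(p_T)$, so the infimum of $b^2+\sigma^2$ over $f$ is $M_h(T)$. Finally,
$$4+2a=4+\frac43\log\frac{1+\sqrt{1+\delta}}{\sqrt\delta}\le6+\log\frac1\delta .\qquad∎$$

### 4.2 Classification and Decoding

Let $c$ be a measurable classifier of clean data with countably many labels, and let
$$\mathrm{Err}_c(t):=\inf_g\mathbb P\big(g(Y_t)\ne c(X)\big)$$
be its Bayes error under noise.

**Corollary 4.3.** *For every $\mu$, $c$, $t>0$ and $0<\delta\le1$,*
$$\mathbb P\big(c(\hat X_t)\ne c(X)\big)\le\Big(6+\log\frac1\delta\Big)\mathrm{Err}_c\big((1+\delta)t\big).$$

**Proof.** Take $h(x)=e_{c(x)}/\sqrt2$ with orthonormal vectors $e_k$. Then $R_h(t)$ is the left-hand side, and the choice $f=e_g/\sqrt2$ shows that $M_h\le\mathrm{Err}_c$. ∎

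For bounded data, no additional noise is needed. The proof is in Appendix B.

**Corollary 4.4.** *If $\mu$ is supported in a ball of radius $r_0$, then every task satisfies*
$$R_h(t)\le e\,\big(6+\log_+(r_0^2/t)\big)\,M_h(t).$$

For example, let $\mu$ be uniform on any codebook of block length $m\ge2$ with bounded signal-to-noise ratio, so that $r_0^2/t=O(m)$. Label each codeword by itself. Then the block error probability of the continuous DAE is at most $O(\log m)$ times that of maximum likelihood decoding. The two decoders therefore have the same error exponent.

### 4.3 The Logarithm Is Necessary

In view of Theorem 3.1, one might expect a universal constant in (7) with $\delta=0$. This is false.

**Theorem 4.5.** *There are constants $c_0,\delta_0>0$ with the following property. For every $0<\delta\le\delta_0$, there exist a dimension $m$, a compactly supported $\mu$ on $\mathbb R^m$, and a bounded real task $h$ such that*
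$$R_h(1)\ge c_0\log(1/\delta)\,M_h(1+\delta)>0 .$$

Hence the optimal constant in (7) is $\Theta(\log(1/\delta))$ as $\delta\to0$.

The construction, given in Appendix C, has $d\asymp\log(1/\delta)$ features that are denoised one after another. Their noises are independent and add up to order $\sqrt d$. The flow, however, moves all of them in proportion to one conserved random variable, so its displacements add up to order $d$.

## 5 Comparison with the Ordinary Denoising Autoencoder and Optimal Transport

We test the two most natural deterministic alternatives against Corollary 4.3. Each fails, even when the Bayes rule is handicapped by any fixed multiple of the noise.

### 5.1 Ordinary Denoising Autoencoder Can Misclassify Half of the Data

**Proposition 5.1.** *Let $\mu=\frac12\mathcal N(0,I/2)+\frac12\mathcal N(0,I)$ and $c(x)=\mathbf 1\{|x|^2>3m/4\}$. As $m\to\infty$,*
$$\mathbb P\big(c(\Phi_1(Y_1))\ne c(X)\big)\to\tfrac12,\qquad\mathbb P\big(c(\hat X_1)\ne c(X)\big)\to0,$$
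*and $\mathrm{Err}_c(T)\to0$ for every fixed $T$.*

**Proof.** On the two components, $|Y_T|^2/m$ concentrates at $T+\frac12$ and $T+1$, respectively, for every $T\ge0$. Hence $\mathrm{Err}_c(T)\to0$, and Corollary 4.3 gives the second limit.

The vector $\Phi_1(y)$ is a convex combination of $y/3$ and $y/2$. Thus $|\Phi_1(Y_1)|^2\le|Y_1|^2/4<3m/4$ with probability tending to one, while $\mathbb P(c(X)=1)\to\frac12$. ∎

### 5.2 Optimal Transport Can Be Exponentially Worse

The ordinary DAE fails because its output has the wrong law. The Brenier map $B$, that is, the quadratic optimal transport from $p_1$ to $\mu$, has the right law and still fails.

**Theorem 5.2.** *There is $c_1>0$ such that, for every sufficiently large $D$, some finitely supported $\mu$ on the two lines $\mathbb R\times\{0,D\}$ has the following property. If $c$ labels a point by its line, then $\mathrm{Err}_c(T)\le e^{-D^2/(8T)}$ for every $T>0$, and*
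$$\mathbb P\big(c(B(Y_1))\ne c(X)\big)\ge\frac{c_1}{D^2},\qquad\mathbb P\big(c(\hat X_1)\ne c(X)\big)\le6e^{-D^2/16}.$$

See Appendix D for the proof. An asymmetric periodic pattern on one line acts as a ratchet, along which a little transport cost is saved in each period. Over sufficiently many periods, the savings pay for sending mass across the gap and back.

## 6 Discussions

We compared the continuous DAE with the Bayes rule for arbitrary data. For the Euclidean loss, the sharp ratio is two (Theorem 3.1). For all tasks at once, the sharp ratio has order $\log(1/\delta)$ when the Bayes rule faces $1+\delta$ times the noise variance (Theorems 4.1 and 4.5).

*The content of the last layer.* Sonoda and Murata asked what is represented deep inside a DAE. In their continuous model, the last layer is a surrogate for the clean input. Any predictor built for clean data can be applied to it without retraining, and inherits the guarantee (7).

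*The role of depth.* The posterior mean is optimal for one loss, and the Brenier map is optimal for one cost. Each can be very poor for another task. The proof of (7) uses two properties of the continuous DAE: every infinitesimal layer is a conditional expectation, and every layer has exactly the right law.

Our theorems concern the exact flow (2). We neither use nor assert the convergence of finite compositions of retrained DAEs to this flow. It remains open how to incorporate errors in a learned score, and whether (7) extends to losses that are not squared Hilbert distances.

## A Proof of Lemma 2.1

Choose a centered ball $\Omega$ of radius $r_1$ with $\mu(\Omega)>0$. By Jensen's inequality,
$$|\mathbb E[Z\mid Y_s=y]|^2\le2\log\mathbb E\big[e^{|Z|^2/2}\mid Y_s=y\big]=-2\log\!\int e^{-|y-x|^2/2s}d\mu(x)\le\frac{(|y|+r_1)^2}s-2\log\mu(\Omega).$$
Thus the smooth field $v_s$ has at most linear growth, locally uniformly in $s>0$, and generates a global flow of diffeomorphisms. Since $\partial_sp_s+\nabla\cdot(p_sv_s)=0$, Liouville's formula shows that the flow pushes $p_t$ to $p_s$.

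(i) We have $\|v_s(\xi_s)\|\le\frac12\sqrt{m/s}$, which is integrable at zero. Hence almost every orbit has finite length, and the stated bound follows from Minkowski's inequality. The limit has law $\mu$ because $p_s\to\mu$ weakly.

(ii) By (1), $\nabla v_r=(I-\nabla\Phi_r)/(2r)\preceq I/(2r)$. A solution $u$ of the linearized flow therefore satisfies $\frac d{dr}|u|^2\le|u|^2/r$. Integrate from $s$ to $t$.

(iii) This is the chain rule combined with (2). ∎

## B Proof of Corollary 4.4

Both $\sqrt{R_h}$ and $\sqrt{M_h}$ are continuous seminorms on $L^2(\mu)$, so it suffices to treat bounded real $h$. Let $u_s(y)=\mathbb E[h(X)\mid Y_s=y]$. Then
$$\nabla u_s(y)=s^{-1}\operatorname{Cov}(h(X),X\mid Y_s=y),\qquad|\nabla u_s(y)|^2\le\frac{r_0^2}{s^2}\operatorname{Var}(h(X)\mid Y_s=y).$$
The functions $p_s$ and $u_sp_s$ solve the heat equation and have Gaussian decay. Integration by parts gives
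$$M_h'(s)=-\frac d{ds}\int u_s^2\,p_s=\int|\nabla u_s|^2p_s\le\frac{r_0^2}{s^2}M_h(s).$$
Hence $M_h((1+\delta)t)\le e^{\delta r_0^2/t}M_h(t)$. Apply Theorem 4.1 with $\delta=\min(1,t/r_0^2)$. ∎

## C Proof of Theorem 4.5

### C.1 Data and Task

Let $d=\lfloor\log_4(1/\delta)\rfloor$. For $1\le j\le d$, put
$$k_j=2^j,\qquad\sigma_j(s)^2=e^{k_j^2(s-1)},$$
and set
$$\Sigma_s=\operatorname{diag}(\sigma_j(s)^2),\qquad k=(k_1,\dots,k_d),\qquad q(s)=k^\top\Sigma_sk .$$
The construction has three further parameters: integers $K,N$ and a variance $\kappa$. The dimension is $m=dN$, with coordinates $y_{ji}$ for $j\le d$ and $i\le N$.

Let $\theta$ be a centered Gaussian vector in the hyperplane $k^\perp\subset\mathbb R^d$, with covariance $\kappa$ times the identity of that hyperplane. Define
$$\lambda_j=\tfrac12\sigma_j(0)\sqrt N,\qquad\vartheta_j=\lambda_j\sin(\theta_j/\lambda_j),\qquad\ell_{j,s}(y)=1+\frac{\sqrt2\,\vartheta_j}{\sigma_j(s)\sqrt N}\cos(k_jy).$$
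Each $\ell_{j,s}$ is $2\pi$-periodic, has mean one, is at least $1-1/\sqrt2$, and solves the heat equation.

Given $\theta$, let the coordinates $X_{ji}$ be independent, with densities proportional to $\ell_{j,0}$ on $[0,2\pi K]$. Let $\mu$ be the law of $X$.

Write $\bar Y_s$ for $Y_s$ modulo $2\pi$. Given $\theta$, its coordinates are independent with densities $\ell_{j,s}$ relative to the uniform law on the circle. Its unconditional density is therefore
$$\bar p_s(y)=\mathbb E_\theta\,e^{\Lambda},\qquad\Lambda:=\sum_{j,i}\log\ell_{j,s}(y_{ji}).$$
The joint law of $(\theta,\bar Y_s)$ does not depend on $K$.

Define the features and the task by
$$U_j(s,y)=\sigma_j(s)\sqrt{2/N}\sum_{i}\cos(k_jy_{ji}),\qquad H(s,y)=\sum_jU_j(s,y),\qquad h=H(0,\cdot).$$
Given $X$, the variables $U_j(s,Y_s)$ are independent, with means $U_j(0,X)$ and variances at most $2\sigma_j(s)^2$. Since $k_j^2\delta\le1$, we obtain
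$$\|H(1,Y_1)-h(X)\|^2\le2d,\qquad M_h(1+\delta)\le2ed. \tag{9}$$

### C.2 Velocity of the Features

Keep $d$ fixed. All limits below are iterated: first $K\to\infty$, then $N\to\infty$, then $\kappa\to\infty$. Functions of $y$ are evaluated at $Y_s$, and $A\simeq A'$ means that $\int_0^1\|A-A'\|\,ds\to0$. Conditional expectation preserves this relation. We claim that
$$\mathcal DU\simeq\frac{k\cdot U}{2q(s)}\,\dot\Sigma_sk . \tag{10}$$

*Removing the boundary.* The density $p_s$ is proportional to the Gaussian convolution of $\bar p_0\mathbf 1_{[0,2\pi K]^m}$, and $\bar p_0$ is bounded above and away from zero. As $K\to\infty$, the distance from $Y_s$ to the complement of the cube tends to infinity in probability. Hence $\nabla\log p_s-\nabla\log\bar p_s\to0$ in probability for every $s>0$.

By (2), the $L^4$ norm of $\nabla\log p_s$ is at most $C_ms^{-1/2}$. The functions $\nabla\log\bar p_s$ and $\nabla U_j$ are bounded independently of $K$. Uniform integrability and dominated convergence give
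$$\nabla U_j\cdot\nabla\log p_s\simeq\nabla U_j\cdot\nabla\log\bar p_s=\mathbb E[\nabla U_j\cdot\nabla_y\Lambda\mid\bar Y_s]. \tag{11}$$

*Differentiating the likelihood.* Put
$$S_j=\frac1N\sum_i\frac{2\sin^2(k_jy_{ji})}{\ell_{j,s}(y_{ji})},\qquad C_j=\frac1N\sum_i\frac{2\cos^2(k_jy_{ji})}{\ell_{j,s}(y_{ji})}.$$
Given $\theta$, both have mean $1$ and variance $O(1/N)$, uniformly in $\theta$ and $s$. The $U_j$ are conditionally independent, with means $\vartheta_j$ and variances $\sigma_j^2-\vartheta_j^2/N$. Moreover, $|\vartheta_j|\le|\theta_j|$ and $\vartheta_j\to\theta_j$. Direct differentiation and dominated convergence now give
$$\nabla U_j\cdot\nabla_y\Lambda=k_j^2\vartheta_jS_j\simeq k_j^2\theta_j,\qquad\partial_{\theta_j}\Lambda=\cos(\theta_j/\lambda_j)\,\frac{U_j-\vartheta_jC_j}{\sigma_j^2}\simeq\frac{U_j-\theta_j}{\sigma_j^2}. \tag{12}$$
Let $\hat\theta=\mathbb E[\theta\mid\bar Y_s]$. Since $\partial_sU_j=\frac12k_j^2U_j$, (11) and (12) imply
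$$\mathcal DU_j\simeq\tfrac12k_j^2\,(U_j-\hat\theta_j). \tag{13}$$

*Computing the posterior mean.* For $b\in k^\perp$, Gaussian integration by parts in $\theta$ gives
$$\mathbb E[b\cdot\nabla_\theta\Lambda\mid\bar Y_s]=b\cdot\hat\theta/\kappa,$$
whose norm is at most $|b|\kappa^{-1/2}$. By (12), the component of $\Sigma_s^{-1}(U-\hat\theta)$ in $k^\perp$ is therefore $\simeq0$. Since $k\cdot\hat\theta=0$, it follows that
$$U-\hat\theta\simeq\frac{k\cdot U}{q(s)}\,\Sigma_sk .$$
Together with (13), this proves (10).

### C.3 Accumulation of the Displacement

Both sides of (10) are functions of $(s,Y_s)$ alone, so (10) also holds when they are evaluated at $\xi_s$. Put
$$\zeta_s=\frac{k\cdot U(s,\xi_s)}{\sqrt{q(s)}} .$$
Since $\dot q=k^\top\dot\Sigma_sk$, (10) gives $\dot\zeta_s\simeq0$. Hence $\sup_{s\le1}\|\zeta_s-\zeta_1\|\to0$. The conditional means and variances above, together with $k\cdot\theta=0$, give $\|\zeta_1\|\to1$.

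Summing (10) over $j$ and integrating in $s$, we obtain
$$\|H(1,Y_1)-h(\hat X_1)\|\to\beta:=\sum_{j=1}^d\int_0^1\frac{k_j^3\,\sigma_j(s)^2}{2\sqrt{q(s)}}\,ds .$$
To bound $\beta$, let $\tau=1-s$ and $z_j=4^j\tau$. Then
$$\tau q=\sum_jz_je^{-z_j}\le\frac43\sum_j\int_{z_j/4}^{z_j}e^{-z}dz\le\frac43 .$$
Each summand of $\beta$ is thus at least
$$\frac{\sqrt3}4\int_0^{k_j^2}\sqrt z\,e^{-z}dz\ge\frac{\sqrt3}4\big(e^{-1}-e^{-4}\big)>\frac17 .$$

By (9) and the triangle inequality, suitable $\kappa,N,K$ give $\sqrt{R_h(1)}\ge d/7-\sqrt{2d}$. This is at least $d/14$ once $d\ge392$. Using (9) again,
$$R_h(1)\ge\frac d{392e}\,M_h(1+\delta).$$
Finally, $M_h(1+\delta)>0$, because $h$ is not $\mu$-almost surely constant and every posterior is equivalent to $\mu$. ∎

## D Proof of Theorem 5.2

Let $g$ be the standard normal density and $Q(x)=\int_x^\infty g$.

### D.1 A Periodic Ratchet

Let $(x_j)_{j\in\mathbb Z}$ be an increasing sequence whose gaps $a_j=x_{j+1}-x_j$ equal $1$ for even $j$ and $b$ for odd $j$. Write $\bar x_j=(x_j+x_{j+1})/2$. Give $x_j$ the weight $w_j=1+(-1)^j\eta$, where $|\eta|<1$, and define
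$$\Psi_i(y)=\sum_{j>i}w_jQ(x_j-y)-\sum_{j\le i}w_jQ(y-x_j).$$
The function $\Psi_i$ has a positive derivative and a unique zero $y_i(\eta)$. Reflection about $\bar x_i$ preserves the set of points and reverses parity. Hence $y_i(0)=\bar x_i$, and the implicit function theorem gives
$$y_i'(0)=\frac{\sum_{j\le i}(-1)^jQ(\bar x_i-x_j)}{\sum_{j\le i}g(\bar x_i-x_j)} .$$

As $b\to\infty$, the terms with $j=i$ dominate. Since $xQ(x)/g(x)\to1$ as $x\to\infty$, we get
$$a_0y_0'(0)\to\frac{Q(1/2)}{g(1/2)}<1,\qquad a_1y_1'(0)\to-2 .$$
We can therefore fix a large $b$ and a small $\eta>0$ such that $x_i<y_i<x_{i+1}$ for all $i$, and
$$\gamma:=a_0(\bar x_0-y_0)+a_1(\bar x_1-y_1)>0. \tag{14}$$

### D.2 Two Parallel Lines

Let $n=\lceil10D^2/\gamma\rceil$ and
$$\mu=\frac1{4n}\sum_{j=1}^{2n}\big(w_j\,\delta_{(x_j,0)}+\delta_{(x_j,D)}\big).$$
Thresholding the second coordinate at $D/2$ gives $\mathrm{Err}_c(T)\le e^{-D^2/(8T)}$. Corollary 4.3 with $\delta=1$ then gives the bound for $\hat X_1$.

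Let $\varepsilon_D$ be the misclassification probability of $B$. It remains to show that $\liminf_{D\to\infty}n\varepsilon_D>0$. Suppose instead that $n\varepsilon_D\to0$ along a sequence.

By Kantorovich duality [Villani, 2009], there is a function $\psi$ on the support of $\mu$ such that, for almost every $y$, the point $B(y)$ minimizes $\frac12|y-x|^2-\psi(x)$ over the support. If the minimization is restricted to the lower line, the minimizer is a nondecreasing function of the first coordinate of $y$. Let $z_i\in[-\infty,\infty]$ be the threshold below which its index is at most $i$.

Outside the misclassification event, the following two events agree almost surely:

- $B(Y_1)\in\{(x_j,0):j\le i\}$;
- $X$ is on the lower line, and the first coordinate of $Y_1$ is at most $z_i$.

Their probabilities are $\frac1{4n}\sum_{j=1}^iw_j$ and $\frac1{4n}\sum_{j=1}^{2n}w_jQ(x_j-z_i)$. Hence
$$|\Psi_i^{(n)}(z_i)|\le4n\varepsilon_D\to0,$$
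where $\Psi^{(n)}_i$ is $\Psi_i$ with its sums restricted to $1\le j\le2n$.

For each fixed $u$, the difference $\Psi_i^{(n)}(y_i+u)-\Psi_i(y_i+u)$ tends to zero uniformly over $n/2\le i\le3n/2$. The value $\Psi_i(y_i+u)$ has the sign of $u$ and depends on $i$ only through its parity. By monotonicity, $z_i-y_i\to0$ uniformly in this range.

In particular, consecutive thresholds in this range are eventually distinct. Thus, away from its two ends, $x_i$ and $x_{i+1}$ tie at $z_i$, which means
$$\psi(x_{i+1},0)-\psi(x_i,0)=a_i(\bar x_i-z_i).$$
By (14) and periodicity,
$$\psi(x_{i+2},0)-\psi(x_i,0)=\gamma+o(1).$$
The same argument applies to the upper line with $\eta=0$, and there the increment is $o(1)$.

The difference $\Delta_i=\psi(x_i,0)-\psi(x_i,D)$ consequently changes by $(\gamma+o(1))n/2$ across the range. So for large $D$, some $i$ has $|\Delta_i|\ge\gamma n/5\ge2D^2$.

Compare the two atoms with first coordinate $x_i$. If $\Delta_i\ge2D^2$, only inputs with second coordinate at least $5D/2$ can be sent to $(x_i,D)$. If $\Delta_i\le-2D^2$, only inputs with second coordinate at most $-3D/2$ can be sent to $(x_i,0)$. In either case, an atom receives mass at most $Q(3D/2)$. But every atom has mass at least $(1-\eta)/(4n)$, which is of order $D^{-2}$. This is a contradiction for large $D$. ∎
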